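# On the number of resampling events needed by particle filters with weakly informative observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a path integral model is discretised more finely, a particle filter with a stable resampling scheme converges to a particle system that resamples at a finite rate. Chopin, Singh, Soto and Vihola ranked schemes by this rate and found that lower rates performed better. We ask how far the rate can be lowered. The least possible rate is bounded in the number of particles, but the filter that uses it is inconsistent. The reason is an inequality valid for every model, every unbiased scheme and every number of particles. If $H$ is the Kullback–Leibler divergence of the smoothing law from the prior, then estimating the normalising constant with relative variance $\sigma^2$ takes on average at least $\{H-\log(1+\sigma^2)\}_+^2/\sigma^2$ resampling events. Schemes that replace one particle at a time need twice as many. Both constants are optimal. We also prove a sharp version in convex order, deduce a sharp ceiling on the acceptance rate of the particle independent Metropolis–Hastings sampler, and find the best variance–event product for each individual model.

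## 1. Introduction

Resampling directs the particles of a filter towards promising regions, at the price of added noise. When the weights are nearly uniform, as in a fine discretisation of a Feynman–Kac path integral, most of this noise can be avoided by leaving the particles alone most of the time.

Chopin, Singh, Soto and Vihola [8] made this precise. They identified the continuous-time limits of several resampling schemes and compared their *overall resampling rates*. Variants of systematic and SSP resampling had the lowest rate, and also the lowest variance in their experiments. It is natural to ask what happens if the rate is lowered further. How few resampling events does an accurate filter need?

Existing lower bounds mostly count particles. Importance sampling needs about $e^H$ of them [7]. Webber, Aristoff and Simpson [17] bound the asymptotic variance of time averages for weighted ensemble methods with $N$ particles, and [15] gives a lower bound for particular sequential Monte Carlo samplers. Replacements have been counted for specific algorithms. Nested sampling [16] and last-particle splitting [13] have relative variance about $H/N$ after about $NH$ replacements. Fleming–Viot systems with hard killing cannot improve on this as $N\to\infty$; see [6]. We know of no bound that covers all models and schemes at finite $N$.

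Our contributions are as follows.

- We find the least overall resampling rate (Proposition 3). We then bound the variance from below in terms of the numbers of events and of replaced particles (Theorem 4). In particular, the scheme with the least rate is inconsistent.
- We show that the obstruction is not confined to second moments. Every filter with at most $k$ events dominates an explicit random variable in convex order (Theorem 6). For large $H$ this gives a lognormal lower bound and a ceiling on acceptance rates (Theorem 7).
- We show that these results are sharp, and determine the optimal variance–event product of consistent filters in each model (Section 5).

The mechanism is that conditioning a filter on a reference path changes its overall rate by an amount that does not depend on the scheme. The event times therefore carry a signal of size $H$, against Poisson noise of size $\sqrt k$. One Cauchy–Schwarz step in our proof is the argument behind the kinetic uncertainty relation of statistical physics [9, 11]. We also use conditional particle filters [1, 3, 14] and Azéma–Yor martingales [4].

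## 2. Path integral models and their particle systems

Let $z=(z_t)_{0\le t\le\tau}$ be a càdlàg Feller process on a locally compact separable metric space, with initial law $\mu$ and path law $\mathbb M$. Let the potentials $V_t(x)\in[0,v^*]$ be jointly measurable. Define

$$
A=\int_0^\tau V_t(z_t)\,dt,\qquad \mathcal Z=\mathbb M(e^{-A}),\qquad \ell=\frac{e^{-A}}{\mathcal Z},\qquad \Pi=\ell\,\mathbb M,\qquad H=\Pi(\log \ell).
$$

Thus $\Pi$ is the smoothing law and $H$ is its divergence from $\mathbb M$. We also write

$$
\gamma_t(f)=\mathbb M\big[f(z_t)e^{-\int_0^tV_r(z_r)dr}\big],\qquad \eta_t=\frac{\gamma_t}{\gamma_t(1)},\qquad \varphi_t(x)=\mathbb M\big[e^{-\int_t^\tau V_r(z_r)dr}\,\big|\,z_t=x\big].
$$

The process $\ell_t=\mathcal Z^{-1}e^{-\int_0^tV_r(z_r)dr}\varphi_t(z_t)$ is a martingale with $\ell_\tau=\ell$.

The particles $X_t=X_t^{1:N}$ start independently from $\mu$ and move as independent copies of $z$. For each $a\in[N]^N\setminus\{1{:}N\}$, the system jumps from $x$ to $(x^{a^1},\dots,x^{a^N})$ with a bounded measurable intensity $\iota_t(a,x)$. Such a jump is a *resampling event*, and $\iota^*_t=\sum_a\iota_t(a,\cdot)$ is the overall rate. Let $n_i(a)=\#\{j:a^j=i\}$ and $\bar f(x)=N^{-1}\sum_if(x^i)$. We make one assumption throughout.

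**Assumption 1.** For all $t$, $x$ and $i$,
$$
\sum_a\iota_t(a,x)\{n_i(a)-1\}=\bar V_t(x)-V_t(x^i)=:u_t^i(x).
$$

This is the asymptotic unbiasedness condition of [8, Definition 21]. The limit of every unbiased, discretisation stable scheme satisfies it [8, Proposition 23]. We allow the intensities to use the states and any knowledge of the model.

The estimator of $\mathcal Z$ is $\hat Z=\hat Z_\tau$, where $\hat Z_t=\exp(-\int_0^t\bar V_r(X_r)dr)$. More generally, $\hat\gamma_t(f)=\hat Z_t\bar f(X_t)$ is unbiased for $\gamma_t(f)$. Put

$$
L=\hat Z/\mathcal Z,\qquad \sigma^2=\operatorname{Var}L,\qquad D=\mathbb E[L\log L].
$$

By Jensen's inequality, $D\le\log(1+\sigma^2)$.

Let $K_t$ count the events up to time $t$, and let $\Lambda_t=\int_0^t\iota_r^*(X_r)dr$ be its compensator. We drop the subscript when $t=\tau$. An event $a$ involves $\sum_i(n_i(a)-1)_+$ *births*, and as many deaths. Let $B$ be the total number of births. A scheme is *single-event* if every event has at most one birth, so that $B\le K$. All the stable schemes analysed in [8] are single-event.

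## 3. The least resampling rate

Write $v^i=V_t(x^i)$, with mean $\bar v$ and maximum $v_{\max}$. Given expected offspring numbers $e_i\ge0$ that sum to $N$, SSP resampling returns $n_i\in\{\lfloor e_i\rfloor,\lceil e_i\rceil\}$ with means $e_i$ and non-positive pairwise covariances [12].

**Definition 2** (Batched resampling). Let $\lambda\ge v_{\max}-\bar v$. At rate $\lambda$, apply SSP resampling with $e_i=1+(\bar v-v^i)/\lambda$. If $\lambda=0$, do nothing.

**Proposition 3.** *Every scheme has overall rate at least $v_{\max}-\bar v$ and birth rate at least $\sum_i(\bar v-v^i)_+$. Batched resampling satisfies Assumption 1 and attains the second bound. With $\lambda=v_{\max}-\bar v$ it attains both.*

*Proof.* For the first bound, apply Assumption 1 to a particle with $v^i=v_{\max}$ and use $n_i-1\ge-1$. For the second, use $(n_i-1)_+\ge n_i-1$ for each $i$ with $v^i<\bar v$.

Batched resampling has $\lambda\,\mathbb E(n_i-1)=\bar v-v^i$ and overall rate at most $\lambda$. Since $n_i$ is a rounding of $e_i$, we also have $\mathbb E(n_i-1)_+=(e_i-1)_+$. ∎

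The quantity $\sum_i(\bar v-v^i)_+$ is the systematic/SSP rate of [8], which is thus the least rate of any single-event scheme. It is typically of order $N$, whereas $v_{\max}-\bar v\le v^*$.

The least-rate scheme has a simple discrete-time counterpart. Given normalised weights $w^{1:N}$, put $p=1-N\min_iw^i$. Do nothing with probability $1-p$, and otherwise resample with $e_i=1+(Nw^i-1)/p$.

## 4. Resampling events and accuracy

### 4.1. Variance

**Theorem 4.** *If $H>D$, then $\mathbb EK$ and $\mathbb EB$ are positive and*
$$
\sigma^2\ \ge\ (H-D)^2\Big(\frac1{\mathbb EK}+\frac1{\mathbb EB}\Big).
$$
*Consequently, every particle system satisfies*
$$
\sigma^2\,\mathbb EK\ \ge\ \{H-\log(1+\sigma^2)\}_+^2, \tag{1}
$$
*and every single-event system satisfies (1) with the right-hand side doubled.*

The proof is in Appendix A. The two terms bound the noise from resampling and from the motion of the particles, respectively. Neither $N$ nor the bounds on the potentials and intensities enter the inequality.

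**Corollary 5.** *If $\iota^*\le\lambda$ for a constant $\lambda\ge v^*$, then $\sigma^2\ge H^2/(4\lambda\tau)$ for all $N$. In particular, whenever $H>0$, the least-rate scheme does not estimate $\mathcal Z$ consistently as $N\to\infty$.*

*Proof.* We have $H\le v^*\tau\le\lambda\tau$, which settles the case $\sigma^2\ge H/2$. Otherwise use (1) with $\mathbb EK\le\lambda\tau$. Since $0\le L\le1/\mathcal Z$, convergence in probability would force $\sigma^2\to0$. ∎

### 4.2. Convex order

A large variance could be due to rare outcomes. The next result constrains the whole distribution. It is stated in convex order, which also governs the efficiency of pseudo-marginal samplers [2].

Let $\Gamma_k$ denote a gamma variable with shape $k$ and unit scale, with $\Gamma_0=0$. For an integer $k\ge1$, define

$$
\hat Z_k^*=\exp(\Gamma_k-R_k),\qquad\text{where $R_k$ solves}\quad \mathbb M\big[(R_k-A)_+^k\big]=\Gamma_k^{\,k}.
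$$

The solution is unique and is an increasing function of $\Gamma_k$. The law of $\hat Z_k^*$ depends only on $k$ and on the prior law of $A$.

**Theorem 6.** *We have $\mathbb E\hat Z_k^*=\mathcal Z$. For every particle system and every $c>0$,*
$$
\mathbb E\big[\min(\hat Z,c)\,\mathbf 1(K\le k)\big]\ \le\ \mathbb E\min(\hat Z_k^*,c).
$$
*In particular, if $K\le k$ almost surely, then $\mathbb E\,\phi(\hat Z)\ge\mathbb E\,\phi(\hat Z_k^*)$ for every convex $\phi$.*

### 4.3. The lognormal regime

Over long horizons, standard filters with a proportionate number of particles give approximately lognormal estimates [5]. Let $L_s=\exp(sG-s^2/2)$, where $G$ is standard normal with distribution function $\Phi$. If $L'$ is an independent copy of $L$, then $\mathbb E\min(L,L')$ is the stationary acceptance rate of the particle independent Metropolis–Hastings sampler [1]. For $L_s$ this rate is $2\Phi(-s/\sqrt2)$; see [10].

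**Theorem 7.** *Consider a sequence of models and particle systems, together with numbers $h>0$ and integers $k,n\to\infty$ that vary along it. Assume that*
$$
\Pi(\log\ell\ge h)\to1,\qquad \mathbb P(K<k)\to1,
$$
*and that one of the following holds:*

*(i) $h^2/k\to s^2$;*

*(ii) $h^2(1/k+1/n)\to s^2$ and $\mathbb P(N+B\le n)\to1$; moreover $(\ell_t)$ has no upward jumps, and $\Pi(\log(\ell/\ell_0)\ge h)\to1$.*

*If $0<s<\infty$, then for every $c>0$,*
$$
\limsup\mathbb E\min(L,c)\le\mathbb E\min(L_s,c),\qquad \limsup\mathbb E\min(L,L')\le2\Phi(-s/\sqrt2).
$$
*If $s=\infty$, then $L\to0$ in probability.*

Theorems 6 and 7 are proved in Appendix B. When $\log\ell$ concentrates at $H$ under $\Pi$, we may take $h\sim H$. A filter with $o(H^2)$ events then fails, however many particles it has.

For the diffusions of [8], the martingale $(\ell_t)$ is continuous. For a single-event scheme with $N=o(k)$, we may take $n\sim k$ in (ii). The acceptance rate is then asymptotically at most $2\Phi(-h/\sqrt k)$.

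### 4.4. Weighted particles

Adaptive resampling carries weights between events and falls outside Section 2. The bound in terms of births extends to it.

Let $\mathbb M$ be the law of a discrete-time chain $z_{1:T}$, and let $\ell=d\Pi/d\mathbb M$ be positive and bounded. Start from $N$ particles with weights $1/N$, and alternate conditionally independent moves under $\mathbb M$ with resampling steps. In a resampling step, each particle receives a random number of children with non-negative weights. We require only that the total weight of its children has conditional mean equal to its own weight.

Let $L=\sum_iw^i\ell(X^i_{1:T})$, and count births as before. The potentials are absorbed in $\ell$, so this covers the usual filters with adaptive resampling or varying population size.

**Proposition 8.** *Every such algorithm satisfies $\sigma^2\,(N+\mathbb EB)\ge H^2$.*

## 5. Attaining the bounds

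### 5.1. The optimal constant for a given model

Let $g_t=\eta_t(V_t)-\Pi[V_t(z_t)]$ be the difference between the filtering and smoothing means of the potential. Since $\int_0^\tau\eta_t(V_t)dt=-\log\mathcal Z$, we have

$$
H=\int_0^\tau g_t\,dt\ \le\ \int_0^\tau|g_t|\,dt=:H_* .
$$

Also $g_t=-\operatorname{Cov}_{\eta_t}(V_t,\varphi_t)/\eta_t(\varphi_t)$. Hence $H_*=H$ when $V_t$ and $\varphi_t$ are monotone in opposite directions, for instance for a scalar diffusion with a monotone potential.

Call a sequence of particle systems *consistent* if $\hat\gamma_t(f)\to\gamma_t(f)$ in probability for all $t$ and all bounded measurable $f$.

**Theorem 9.** *Fix the model.*

*(i) Every consistent sequence satisfies $\liminf\sigma^2\,\mathbb EK\ge H_*^2$.*

*(ii) Consider batched resampling with a bounded deterministic rate $\lambda_t\ge\lambda_{\min}\ge\max(1,v^*)$. It is consistent as $N,\lambda_{\min}\to\infty$, and*
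$$
\sigma^2\le\int_0^\tau\frac{g_t^2}{\lambda_t}\,dt+C\big(N^{-1}+\lambda_{\min}^{-3/2}\big),
$$
*where $C$ depends only on $v^*$ and $\tau$.*

*Hence $H_*^2$ is the infimum of $\liminf\sigma^2\,\mathbb EK$ over consistent sequences.*

### 5.2. Two examples

**Example 10** (Sharpness for general schemes). Let $z$ be constant in time, with values in $\{0,1\}^k$ and independent coordinates, each equal to $0$ with probability $q\in(0,1)$. Let $\tau=k$ and $V_t(x)=b\,x_j$ for $t\in[j-1,j)$. Use the least-rate scheme.

Suppose that a fraction $\hat q_j\in(0,1)$ of the particles has $x_j=0$ at time $j-1$. Then $\bar V=b(1-\hat q_j)$ until an event occurs, which happens at rate $b\hat q_j$. This event removes every particle with $x_j=1$. So there is at most one event per stage, and $K\le k$.

The $j$th coordinates are independent of the earlier stages, and each initial particle has at most $\prod_{i<j}\lceil1/\hat q_i\rceil$ descendants at time $j-1$. By induction, $\hat q_j\to q$ in probability as $N\to\infty$. Letting $N\to\infty$ and then $b\to\infty$, we obtain

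$$
\hat Z\Rightarrow\exp\{-(1/q-1)\Gamma_k\},\qquad H\to k\log(1/q),\qquad\sigma^2\to\{1-(1-q)^2\}^{-k}-1 .
$$

On the other hand, $R_k=\Gamma_k/q$ whenever $\Gamma_k\le qb$. So $\hat Z_k^*$ has the same limit as $\hat Z$, and Theorem 6 is sharp for every $k$ and $q$.

Letting $q\to1$ shows that the constant in (1) is optimal. Taking $q=e^{-s/\sqrt k}$ and $k\to\infty$ gives $L\Rightarrow L_s$, so Theorem 7(i) is sharp.

**Example 11** (Sharpness for single-event schemes). Let $\tau=1$. Let $z$ start at $0$ and jump to the absorbing state $1$ at rate $\kappa$, and put $V(x)=bx$. Use the SSP limit of [8] with $N\ge2$.

While exactly one particle is in state $1$, we have $\bar V=b/N$, and that particle is replaced at rate $b(N-1)/N$. As $b\to\infty$, the probability that two particles are ever in state $1$ together tends to zero. Also, $K$ is at most the number of jumps, which is dominated by a Poisson variable $J$ with mean $N\kappa$. Hence

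$$
\hat Z\Rightarrow\exp\{-\Gamma_J/(N-1)\},\qquad H\to\kappa,\qquad \mathbb EK\to N\kappa,\qquad\sigma^2\to e^{2\kappa/(N+1)}-1 .
$$

Letting $N\to\infty$ gives $\sigma^2\,\mathbb EK/H^2\to2$, so the factor two in Theorem 4 is optimal.

If instead $\kappa,N\to\infty$ with $2\kappa/N\to s^2$, then $L\Rightarrow L_s$. Here $(\ell_t)$ only jumps downwards, and we may take $h\sim\kappa$ and $k\sim n\sim N\kappa$. So Theorem 7(ii) is sharp as well.

## 6. Discussion

Within the single-event class, a lower overall rate means fewer deaths. Beyond that class the two criteria separate. Batched resampling keeps the death rate of SSP while lowering the event rate, and the variance then grows like the reciprocal of the event rate. By Corollary 5 and Theorem 9, an overall rate of order $N$ is exactly what the Monte Carlo rate $\sigma^2=O(1/N)$ requires.

The bounds in terms of $K$ use the fact that events have an intensity, as they do in the limits studied in [8]. Adaptive resampling can escape them, but not Proposition 8. We do not know whether the condition on jumps in Theorem 7(ii) can be removed.

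## Appendix A. Proofs of the variance bounds

We use some standard facts in both appendices. By the strong Markov property, $(\ell_t)$ is càdlàg, and it has no fixed jump times because $z$ is Feller. Between events the particles are independent, so martingales of this form attached to different particles have zero covariation. The event times have conditional densities, so none of these martingales jumps at an event.

### A.1. A decomposition of the variance

Give particle $i$ the mass $m_t^i=\hat Z_t\varphi_t(X_t^i)/(N\mathcal Z)$, so that $m^i_\tau=L/N$. Between events,

$$
dm_t^i=-u_t^im_t^i\,dt+dM_t^i,
$$

where the $M^i$ are martingales with zero mutual covariation and $M_0^i=0$. At an event $a$, the total mass changes by $\delta_t(a)=\sum_i\{n_i(a)-1\}m^i_{t-}$. By Assumption 1, for almost every $t$,

$$
\sum_a\iota_t(a,X_t)\,\delta_t(a)=\sum_iu_t^im_t^i=:\hat g_t .
$$

This cancels the drift, so $\sum_im_t^i$ is a martingale. Thus $L-1$ is the sum of two orthogonal terms, namely $\sum_i(m_0^i-1/N+M^i_\tau)$ and the compensated sum of the jumps $\delta$. Denoting their variances by $\sigma^2_{\rm mut}$ and $\sigma^2_{\rm res}$, we have

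$$
\sigma^2=\sigma^2_{\rm mut}+\sigma^2_{\rm res},\qquad \sigma^2_{\rm res}=\mathbb E\int_0^\tau\sum_a\iota_t(a,X_t)\,\delta_t(a)^2\,dt. \tag{2}
$$

The same argument applies on $[0,t]$ with $\varphi_r(x)$ replaced by $\mathbb M[f(z_t)e^{-\int_r^tV}\mid z_r=x]$. It shows that $\mathbb E\hat\gamma_t(f)=\gamma_t(f)$, and it decomposes the variance of $\hat\gamma_t(f)$ as in (2).

Now

$$
\hat g_t=\bar V_t(X_t)\sum_im_t^i-\hat\gamma_t(V_t\varphi_t)/\mathcal Z, \tag{3}
$$

so $\mathbb E\hat g_t=\mathbb E[L\bar V_t(X_t)]-\Pi[V_t(z_t)]$. Integrating over $t$ gives

$$
\mathbb E\int_0^\tau\hat g_t\,dt=-\mathbb E[L\log\hat Z]-\Pi(A)=H-D. \tag{4}
$$

Finally, Itô's formula and Assumption 1 give, for $F\in C^2(0,\infty)$,

$$
\mathbb E\sum_iF(m^i_\tau)-NF(1/N)=\int F''\,d\nu+\mathbb E\int_0^\tau\sum_iu_t^i\{F(m_t^i)-m_t^iF'(m_t^i)\}\,dt. \tag{5}
$$

Here $\nu$ is the non-negative measure that collects the second-order terms:

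$$
\int f\,d\nu=\mathbb E\sum_i\Big[\frac12\int_0^\tau f(m_t^i)\,d\langle M^{i,c}\rangle_t+\sum_{m\to m'}\int_m^{m'}(m'-x)f(x)\,dx\Big].
$$

The inner sum runs over the jumps $m\to m'$ of $m^i$ due to $M^i$, together with an initial jump $1/N\to m_0^i$. Taking $f=2$ gives $2\nu(0,\infty)=\sigma^2_{\rm mut}$.

### A.2. Proofs of Theorem 4 and Proposition 8

**Lemma 12.** *If $0\le\beta\le b$ is a measurable function on $(0,\infty)$ and $b>0$, then $2\int x\beta(x)\,dx\ge(\int\beta)^2/b$.*

*Proof.* Let $I(x)=\int_0^x\beta\le bx$. Then $2\int x\beta(x)\,dx\ge(2/b)\int I\,dI=I(\infty)^2/b$. ∎

*Proof of Theorem 4.* Apply the Cauchy–Schwarz inequality to $\delta$ under the measure $\iota_t(a,X_t)\,dt\,d\mathbb P$, whose total mass is $\mathbb EK$. By (2),

$$
\Big(\mathbb E\int_0^\tau|\hat g_t|\,dt\Big)^2\le\sigma^2_{\rm res}\,\mathbb EK. \tag{6}
$$

With (4), this gives $\mathbb EK>0$ and $\sigma^2_{\rm res}\ge(H-D)^2/\mathbb EK$.

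Next, let $f$ be continuous with compact support in $(0,\infty)$, and put $F(m)=-\int\min(m,x)f(x)\,dx$. Then $F''=f$ and $F(m)-mF'(m)=-\int_0^mxf(x)\,dx$. So (5) shows that $\nu(dx)=x\{\beta_0(x)+\beta_1(x)\}\,dx$, where

$$
\beta_0(x)=\frac{\min(1,Nx)-\mathbb E\min(L,Nx)}{x},\qquad \beta_1(x)=\mathbb E\int_0^\tau\sum_iu_t^i\,\mathbf 1(m_t^i>x)\,dt .
$$

We have $\beta_0\ge0$ by Jensen's inequality, and $\beta_0+\beta_1\ge0$ almost everywhere because $\nu\ge0$. Hence $\beta_0+\beta_1\ge(\beta_1)_+$.

By Proposition 3, $\beta_1\le\mathbb E\int_0^\tau\sum_i(u^i_t)_+\,dt\le\mathbb EB$. By (4), $\int\beta_1=H-D>0$, so $\mathbb EB>0$. Lemma 12 now gives

$$
\sigma^2_{\rm mut}\ge2\int x\,\beta_1(x)_+\,dx\ge\frac{(H-D)^2}{\mathbb EB}.
$$

Add the two bounds. The remaining claims follow from $D\le\log(1+\sigma^2)$ and, for single-event schemes, $B\le K$. ∎

*Proof of Proposition 8.* We may assume that $\sigma^2$ and $\mathbb EB$ are finite. Let $\ell_j=\mathbb M(\ell\mid z_{1:j})$, with $\ell_0=1$, and give particle $i$ the mass $m^i=w^i\ell_j(X^i_{1:j})$. The total mass is a martingale. Each move, including the initial draw, multiplies the masses by conditionally independent factors $\rho^i$ with mean one.

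Let $x\beta(x)$ be the total expected decrease of $\sum_i\min(m^i,x)$ over all moves. It is non-negative by Jensen's inequality. In a resampling step, the children of particle $i$ contribute to this sum, in conditional expectation, at most

$$
\min(m^i,x\,\mathbb En_i)\le\min(m^i,x)+x\,\mathbb E(n_i-1)_+ .
$$

The sum starts at a value at most $Nx$ and stays non-negative. Hence $\beta\le N+\mathbb EB$.

For a factor $\rho$ with mean one, the function $d(x)=\min(m,x)-\mathbb E\min(m\rho,x)$ satisfies

$$
\int d(x)\,\frac{dx}x=m\,\mathbb E[\rho\log\rho],\qquad 2\int d(x)\,dx=m^2\operatorname{Var}\rho .
$$

Sum these identities over particles and moves. By unbiasedness, the first gives $\int\beta=\sum_j\mathbb M[\ell_j\log(\ell_j/\ell_{j-1})]=H$. By orthogonality of martingale increments, the second gives $2\int x\beta(x)\,dx\le\sigma^2$. Apply Lemma 12. ∎

### A.3. Proof of Theorem 9

By (3),

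$$
\mathcal Z\hat g_t=\hat\gamma_t(V_t)\hat\gamma_t(\varphi_t)/\hat\gamma_t(1)-\hat\gamma_t(V_t\varphi_t),\qquad\text{where } \hat\gamma_t(1)\ge e^{-v^*\tau}.
$$

So $\hat g_t$ is a bounded Lipschitz function of four estimates, and it equals $g_t$ when they are exact. Under consistency, $\hat g_t\to g_t$ boundedly in probability. Part (i) follows from (6).

For (ii), let $C$ denote constants depending only on $v^*$ and $\tau$. The masses lie in $[0,C/N]$, so (5) with $F(m)=m^2$ gives $\sigma^2_{\rm mut}\le C/N$. In an SSP step the covariances are non-positive, and $\operatorname{Var}n_i\le|e_i-1|=|u_t^i|/\lambda_t$. Therefore

$$
\sum_a\iota_t(a,X_t)\,\delta_t(a)^2=\frac{\hat g_t^2}{\lambda_t}+\lambda_t\operatorname{Var}\Big(\sum_in_im_t^i\Big)\le\frac{\hat g_t^2}{\lambda_t}+\frac CN, \tag{7}
$$

where the variance is over the SSP step only.

The same estimates apply to $\hat\gamma_t(f)$ for $0\le f\le1$, and give $\operatorname{Var}\hat\gamma_t(f)\le C(N^{-1}+\lambda_{\min}^{-1})$. This proves consistency. It also shows that

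$$
\mathbb E\hat g_t^2\le g_t^2+C(N^{-1/2}+\lambda_{\min}^{-1/2}).
$$

Substitute this into (7) and (2), and use $2\lambda_{\min}^{-1}N^{-1/2}\le\lambda_{\min}^{-2}+N^{-1}$. This proves (ii).

Finally, take $\lambda_t=\lambda(|g_t|+\epsilon)$, with $\lambda\to\infty$ and $N/\lambda\to\infty$. Since $\mathbb EK\le\int_0^\tau\lambda_t\,dt$, we get $\limsup\sigma^2\,\mathbb EK\le H_*(H_*+\epsilon\tau)$. Let $\epsilon\to0$. ∎

## Appendix B. Proofs of Theorems 6 and 7

### B.1. The conditional particle system

Fix a reference path $z$. The conditional system, with law $\tilde{\mathbb P}_z$, carries an index $I_t$ whose initial value is uniform on $[N]$. Particle $I_t$ follows $z$, and the other particles start and move as before. For each $a$ and each $j$ with $a^j=I_{t-}$, at rate $\iota_t(a,X_{t-})$ the event $a$ occurs and the index moves to $j$.

By Assumption 1, the overall rate is

$$
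\sum_a\iota_t(a,X_t)\,n_{I_t}(a)=\iota_t^*(X_t)+\bar V_t(X_t)-V_t(z_t).
$$

So under $\tilde{\mathbb P}_z$ the compensator of $K$ has terminal value

$$
\tilde\Lambda=\Lambda-\log\hat Z-A(z)=\Lambda-\log L+\log\ell(z). \tag{8}
$$

**Lemma 13.** *For every non-negative functional $F$ of the particle paths and events, $\mathbb E[LF]=\int\Pi(dz)\,\tilde{\mathbb E}_z[F]$.*

*Proof.* Let $\omega=(t_j,a_j)_{j\le r}$ be a list of events, and let $\mathbb P_\omega$ be the law of the particles when exactly these resamplings are imposed. Integrate $\mathbb P_\omega$ against Lebesgue measure in the ordered times and counting measure in $r$ and the $a_j$. With respect to the resulting measure, the particle system has density $e^{-\Lambda}\prod_j\iota_{t_j}(a_j,X_{t_j-})$.

Under $\mathbb P_\omega$, the ancestral path $z^i$ of the final particle $i$ has law $\mathbb M$. Given that path, the other particles move as they do in the conditional system. The path of the index is determined by $\omega$ and its final value. So the conditional system with $z\sim\Pi$ has, on $\{I_\tau=i\}$, the density

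$$
\frac1N\,\ell(z^i)\,e^{-\tilde\Lambda}\prod_j\iota_{t_j}(a_j,X_{t_j-})=\frac1N\,L\,e^{-\Lambda}\prod_j\iota_{t_j}(a_j,X_{t_j-}),
$$

by (8). Sum over $i$. ∎

### B.2. Proof of Theorem 6

Let $p_j(s)=s^j\mathbf 1(s\ge0)/j!$ for $j\ge0$, and $p_j=0$ for $j<0$. Any counting process with bounded intensity and compensator $\Lambda$ satisfies

$$
\mathbb E\big[e^{\Lambda}p_{k-K}(s-\Lambda)\big]\le p_k(s), \tag{9}
$$

because $e^{\Lambda_t}p_{k-K_t}(s-\Lambda_t)$ is a supermartingale. Indeed, while $j=k-K_t\ge1$, its drift is

$$
e^{\Lambda_t}\{(p_j-p_j')+(p_{j-1}-p_j)\}\,d\Lambda_t=0 .
$$

While $j=0$, it is the product of a non-negative martingale and the non-increasing factor $p_0(s-\Lambda_t)$.

On $\{K\le k\}$, put $S=\Lambda+\Gamma_{k-K}$, with the gamma variable drawn independently given $K$. Let $R=S-\log\hat Z$, and consider the measure $\varrho=e^S\mathbf 1(K\le k)\,\mathbb P$. Since $\mathbb E[e^{\Gamma_j}\mathbf 1(\Gamma_j\le s)]=p_j(s)$, inequality (9) gives

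$$
\varrho(S\le s)\le p_k(s).
$$

Next use Lemma 13 and (8), and then (9) under $\tilde{\mathbb P}_z$:

$$
\varrho(R\le r)=\mathbb E\big[e^\Lambda p_{k-K}(r-\Lambda+\log\hat Z)\big]=\int\mathbb M(dz)\,\tilde{\mathbb E}_z\big[e^{\tilde\Lambda}p_{k-K}(r-A-\tilde\Lambda)\big]\le\mathbb M[p_k(r-A)].
$$

Consequently,

$$
\begin{aligned}
\mathbb E[\min(\hat Z,c)\mathbf 1(K\le k)]&=\int\min(e^{-R},ce^{-S})\,d\varrho=\int_0^\infty\varrho\big(R\le-\log y,\ S\le\log(c/y)\big)\,dy\\
&\le\int_0^\infty\min\big\{\mathbb M[p_k(-\log y-A)],\ p_k(\log(c/y))\big\}\,dy .
\end{aligned}
$$

Now replace $(S,R)$ by $(\Gamma_k,R_k)$ and $\varrho$ by $e^{\Gamma_k}\mathbb P$. Both marginal bounds become equalities, the second by the definition of $R_k$. The two events in the integrand are nested, because $R_k$ increases with $\Gamma_k$. So the last integral equals $\mathbb E\min(\hat Z_k^*,c)$.

Letting $c\to\infty$ gives $\mathbb E\hat Z_k^*=\int e^{-r}\,\mathbb M[p_k(r-A)]\,dr=\mathcal Z$. When $K\le k$ almost surely, the two means agree, and the inequalities for all $c$ are equivalent to the convex order. ∎

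### B.3. Proof of Theorem 7

The case $s=\infty$ follows from the finite case by decreasing $h$, since $\mathbb E\min(L_s,c)\to0$ as $s\to\infty$. So let $s<\infty$. We construct a statistic whose law is known under $\mathbb P$ and is shifted under $L\,\mathbb P$. We treat case (ii) first.

*Step 1: the event times.* Let $t_k$ be the time of the $k$th event, with $t_k=\infty$ if $K<k$. Put $S=\Lambda_{t_k}$ if $K\ge k$, and $S=\Lambda+\Gamma_{k-K}$ otherwise. For $\theta\ge0$,

$$
\mathbb E[e^{-\theta S}\mid\text{system}]=(1+\theta)^{-k}\,\mathcal E_{\tau\wedge t_k},\qquad\text{where }\mathcal E_t=(1+\theta)^{K_t}e^{-\theta\Lambda_t}.
$$

The stopped process $\mathcal E$ is a bounded martingale, so $S$ has the law of $\Gamma_k$.

Define $\tilde S$ in the same way from the compensator of the conditional system. It has the law of $\Gamma_k$ under $\tilde{\mathbb P}_z$. By (8), on $\{K<k\}$,

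$$
S-\log L=\tilde S-\log\ell(z). \tag{10}
$$

*Step 2: the births.* Along each ancestral path, let $\ell^{\max}_t=\sup_{r\le t}\ell_r$ and $y_t=\ell_t/\ell^{\max}_t$. As there are no upward jumps, $\ell^{\max}$ is continuous and increases only when $y=1$. For $\theta'\ge0$, put

$$
\psi(y)=1-\frac{\theta'}{1+\theta'}\,y,\qquad J_t=(\ell^{\max}_t)^{-\theta'}\psi(y_t).
$$

Then $dJ_t=-\frac{\theta'}{1+\theta'}(\ell^{\max}_t)^{-\theta'-1}d\ell_t$. So $J$ is a martingale of Azéma–Yor type, bounded above and away from zero.

Cut the genealogical forest into $N+B$ *branches*. At each event, one child of each surviving parent continues the parent's branch, and its other children start new branches. A branch ends at its death or at time $\tau$. Write "in" and "out" for values at its start and end, and give it the score

$$
\xi=(1-y_{\rm in})E+\log\frac{\ell^{\max}_{\rm out}}{\ell^{\max}_{\rm in}}+(E'+\log y_{\rm out})_+,
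$$

where $E$ and $E'$ are fresh independent standard exponential variables. Given the system, the first term has Laplace transform $\{(1+\theta')\psi(y_{\rm in})\}^{-1}$, and the last has Laplace transform $\psi(y_{\rm out})$. Hence

$$
\mathbb E[e^{-\theta'\xi}\mid\text{system}]=(1+\theta')^{-1}J_{\rm out}/J_{\rm in}.
$$

Let $T$ be the sum of the scores of the first $n$ branches in order of birth. If there are fewer than $n$ branches, add independent standard exponentials in their place.

For each branch, $J_t/J_{\rm in}$ is a bounded martingale when it is set to $1$ before the birth and frozen after the end. These martingales have zero covariation with each other and with $\mathcal E$. Their product with the stopped $\mathcal E$ therefore has mean one, and

$$
\mathbb Ee^{-\theta S-\theta'T}=(1+\theta)^{-k}(1+\theta')^{-n}.
$$

So $S$ and $T$ are independent, with the laws of $\Gamma_k$ and $\Gamma_n$.

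In the conditional system, cut the forest so that the reference path is a single branch. Its score $\xi_{\rm ref}$ is at least $\log(\ell/\ell_0)$. Let $\tilde T$ be the sum of the scores of the first $n-1$ other branches, padded as before. The argument above shows that under $\tilde{\mathbb P}_z$ the variables $\tilde S$ and $\tilde T$ are independent, with the laws of $\Gamma_k$ and $\Gamma_{n-1}$.

The product of $J_{\rm out}/J_{\rm in}$ over all branches does not depend on the cutting. Indeed, it is the product of $J$ over the leaves, divided by the product of $J$ over the roots and the births. Therefore, on $\{N+B\le n\}$ and given the conditional system, $T$ has the same law as $\tilde T+\xi_{\rm ref}$.

*Step 3: the test.* Put $\Omega_0=\{K<k,\ N+B\le n\}$ and $v=1/k+1/n$. Define

$$
U=\frac{T-n}n-\frac{S-k}k,\qquad\tilde U=\frac{\tilde T-n}n-\frac{\tilde S-k}k .
$$

In case (i), omit everything involving $T$, $\tilde T$ and $n$, so that Step 2 is not needed. In both cases $h\sqrt v\to s$. Also $U/\sqrt v$ and $\tilde U/\sqrt v$ are asymptotically standard normal, and the law of $\tilde U$ does not depend on $z$.

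Exclude a set of reference paths of $\Pi$-probability $o(1)$ on which the lower bounds by $h$ fail. By (10) and Step 2, on $\Omega_0$ and given the conditional system, $U+k^{-1}\log L$ is then stochastically at least $\tilde U+hv$. Fix $x\in\mathbb R$ and $y>1$. Lemma 13 gives

$$
\mathbb E\big[L\,\mathbf 1(\Omega_0,\ U\le x\sqrt v,\ L\le y)\big]\le\mathbb P\Big(\frac{\tilde U}{\sqrt v}\le x-h\sqrt v+\frac{\log y}{k\sqrt v}\Big)+o(1)\ \longrightarrow\ \Phi(x-s),
$$

since $k\sqrt v\ge\sqrt k\to\infty$. Outside the event in this display, bound $\min(L,c)$ by $c$. As $\mathbb P(\Omega_0)\to1$ and $\mathbb P(L>y)\le1/y$,

$$
\limsup\mathbb E\min(L,c)\le\Phi(x-s)+c\{1-\Phi(x)\}+c/y .
$$

Let $y\to\infty$ and choose $x=s/2+(\log c)/s$. The right-hand side becomes $\mathbb E\min(L_s,c)$, which proves the first claim.

Finally, put $\chi(c)=\mathbb E\min(L,c)$ and $\chi_s(c)=\mathbb E\min(L_s,c)$. Both functions are increasing, $1$-Lipschitz and at most $1$, and $\chi_s(c)\to1$ as $c\to\infty$. So the first claim gives $\chi\le\chi_s+o(1)$ uniformly in $c$. Hence

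$$
\mathbb E\min(L,L')=\mathbb E\chi(L')\le\mathbb E\chi_s(L')+o(1)=\mathbb E\chi(L_s)+o(1)\le\mathbb E\chi_s(L_s)+o(1),
$$

and $\mathbb E\chi_s(L_s)=2\Phi(-s/\sqrt2)$. ∎
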